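\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bin}{\operatorname{bin}}

\title{Counting Spikes with Half Adders:\\ A Short Proof of the Theorems of Lynch and Wang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of deterministic, memoryless threshold neurons that fire in synchronous rounds. Lynch and Wang showed that such a network, with $O(\log T)$ neurons, can read a spike train of length at most $T$ and report the length of its first run of spikes (FCSC) or its total number of spikes (TSC) in time $1$, that is, from round $T+1$ on.

We give a short proof of both results from a single counter. Each binary digit is stored as the difference of two neurons, which lets the counter add one in every round. This solves TSC, and two more neurons solve FCSC. We also give a one-paragraph proof of the time lower bound in a stronger form: solving either problem in time $0$, even for a single value of $T$, requires $T$ output neurons.
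\end{abstract}

\section{Introduction}
A stimulus can last much longer than the activity of any one neuron that responds to it. To use such a stimulus, a circuit has to turn a pattern spread over time into a lasting pattern spread over neurons. Lynch and Wang~\cite{LW19} isolated two counting problems of this kind. \emph{First consecutive spikes counting} (FCSC) asks for the length of the first burst, and stands for codes based on spike timing. \emph{Total spikes counting} (TSC) asks for the number of spikes, and stands for codes based on firing rate. They solved both with $O(\log T)$ neurons in time $1$, and proved that small networks cannot achieve time $0$. Independently, Hitron and Parter~\cite{HP19} solved TSC with $O(\log T)$ neurons in time $O(\log T)$.

The difficulty is that a binary digit must flip when a carry arrives and hold still otherwise. This is an exclusive or, which one threshold neuron cannot compute, and a new spike may arrive in every round. The proof in~\cite{LW19} gets around this with four subnetworks: a counter for consecutive spikes, a network that captures its value, a mod $4$ counter, and a second counter built on top of that. Their analysis takes nine auxiliary statements, with case distinctions on the residue of the count.

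Our proof needs two short lemmas. For bits $d$ and $\kappa$,
\begin{equation}\label{eq:xor}
d\oplus\kappa=(d\vee\kappa)-(d\wedge\kappa).
\end{equation}
We give each digit one neuron for the ``or'' and one for the ``and''. No round is spent on the subtraction, because any neuron that needs the digit can read the pair with opposite weights. The differences then spell the exact count in every round, and there are no intermediate states to analyze. Identity~\eqref{eq:xor} and the absorption of a linear combination into the next gate are standard in threshold logic; Section~\ref{sec:discussion} says what we take from earlier work.

The rest of this section gives the model (Section~\ref{sec:model}), the two problems (Section~\ref{sec:problem}) and the results (Section~\ref{sec:main}). The model and the problems are those of~\cite{LW19}.

\subsection{Model}\label{sec:model}
A network has one input neuron $x$ and finitely many other neurons, $m$ of which are designated as outputs. We write $z^{(t)}\in\{0,1\}$ for the state of neuron $z$ at time $t\ge0$, and say that $z$ fires when its state is $1$. The states of $x$ are supplied from outside. Every other neuron starts at $z^{(0)}=0$ and obeys
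\[
z^{(t+1)}=\Theta\Big(\sum_{v}w_{vz}\,v^{(t)}-b_z\Big),
\]
where the weights $w_{vz}$ and the bias $b_z$ are real numbers, and $\Theta(u)$ is $1$ for $u>0$ and $0$ for $u\le0$. Self-loops are allowed. The vector of output states is written $y^{(t)}\in\{0,1\}^m$.

\subsection{Problem Statement}\label{sec:problem}
An input has \emph{length at most $T$} if $x^{(t)}=0$ for all $t\ge T$. Each problem assigns to such an input an answer $L_x\in\{0,\dots,T\}$. A network \emph{solves the problem in time $t'$} if there is an injective map $F:\{0,\dots,T\}\to\{0,1\}^m$ such that $y^{(t)}=F(L_x)$ for every input of length at most $T$ and every $t\ge T+t'$.

\subsubsection{First Consecutive Spikes Counting (FCSC($T$))}
The \emph{first run} of $x$ is the earliest maximal interval of consecutive times at which $x$ fires. The answer $L_x$ is the number of times in this interval, or $0$ if $x$ never fires.

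\subsubsection{Total Spikes Counting (TSC($T$))}
The answer is $L_x=x^{(0)}+\dots+x^{(T-1)}$.

\subsection{Main Theorems}\label{sec:main}
Throughout, $T\ge1$ and $n=\lceil\log_2(T+1)\rceil$. Neuron counts include $x$.

\begin{theorem}\label{thm:fcsc}
There is a network of $2n+3=O(\log T)$ neurons that solves FCSC($T$) in time $1$.
\end{theorem}

\begin{theorem}\label{thm:tsc}
There is a network of $2n+1=O(\log T)$ neurons that solves TSC($T$) in time $1$.
\end{theorem}

Both networks output the answer in binary on $n$ neurons, which is the fewest that an injective $F$ permits. As in~\cite{LW19}, their weights have size $O(\log T)$. Time $1$ cannot be improved without an exponential increase in the number of neurons.

\begin{theorem}\label{thm:lower}
A network that solves FCSC($T$) or TSC($T$) in time $0$ has at least $T$ output neurons.
\end{theorem}

Theorems~\ref{thm:fcsc} and~\ref{thm:tsc} are Theorems 1.1 and 1.2 of~\cite{LW19}, with explicit constants. Theorem~\ref{thm:lower} implies Theorems 1.3 and 1.4 there, which assume that the network achieves time $0$ for every length bound up to $T$.

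\section{First Consecutive Spikes Counting}
The network is built in two stages. The first is a counter that counts every spike it receives. The second is a gate that hides from the counter all spikes after the first run.

\subsection{First Stage: Counter Network}
For each $0\le i<n$ there is an output neuron $y_i$ and an auxiliary neuron $c_i$. We abbreviate
\[
d_i=y_i-c_i,\qquad P_i=x+d_0+\dots+d_{i-1}+(i+1)\,d_i,
\]
and define the network by
\begin{equation}\label{eq:counter}
y_i^{(t+1)}=\Theta\big(P_i^{(t)}-i\big),\qquad
c_i^{(t+1)}=\Theta\big(P_i^{(t)}-(2i+1)\big).
\end{equation}
These rules are allowed by the model, since $P_i$ is a linear combination of neuron states. Explicitly, for $z\in\{y_i,c_i\}$ the nonzero incoming weights are
\[
w_{xz}=1,\qquad w_{y_jz}=-w_{c_jz}=1\quad(j<i),\qquad w_{y_iz}=-w_{c_iz}=i+1,
\]
and the biases are $b_{y_i}=i$ and $b_{c_i}=2i+1$.

For $0\le N\le T$, let $\bin(N)\in\{0,1\}^n$ be the vector whose $i$th entry is the coefficient of $2^i$ in the binary expansion of $N$. Let $N_t=x^{(0)}+\dots+x^{(t-1)}$ be the number of spikes before time $t$.

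\begin{lemma}\label{lem:counter}
Suppose that $x$ fires at most $T$ times. Then for every $t\ge0$:
\begin{enumerate}
\item $d^{(t)}=\bin(N_t)$;
\item if $x^{(t)}=0$, then $y^{(t+1)}=\bin(N_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds at $t=0$, where both sides are zero. Assume it at time $t$. We deduce part 1 at time $t+1$ and part 2 at time $t$. Fix $i$, and omit the superscript $(t)$.

When $x$ is added to $N_t$ in binary, the carry into position $i$ is the product $\kappa=x\,d_0\cdots d_{i-1}$. The sum of the $i+1$ bits $x,d_0,\dots,d_{i-1}$ equals $i+1$ if $\kappa=1$, and lies between $0$ and $i$ if $\kappa=0$. Hence
\[
\big\lfloor P_i/(i+1)\big\rfloor=d_i+\kappa .
\]
By~\eqref{eq:counter}, $y_i$ fires next exactly when this number is at least $1$, and $c_i$ exactly when it is at least $2$. That is,
\[
y_i^{(t+1)}=d_i\vee\kappa,\qquad c_i^{(t+1)}=d_i\wedge\kappa .
\]
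So $d_i^{(t+1)}=d_i\oplus\kappa$ by~\eqref{eq:xor}, and this is digit $i$ of $N_t+x=N_{t+1}$. If $x=0$, then $\kappa=0$ and $y_i^{(t+1)}=d_i$, which is part 2.
\end{proof}

Thus each pair is a half adder, with sum bit $y_i-c_i$ and carry bit $c_i$. Here is a run with $n=3$, most significant digit first.
\[
\begin{array}{c|ccccccc}
t&0&1&2&3&4&5&6\\ \hline
x&1&1&1&1&0&1&0\\
y&000&001&011&011&111&100&101\\
c&000&000&001&000&011&000&000\\ \hline
d=y-c&000&001&010&011&100&100&101
\end{array}
\]

\subsection{Second Stage: Gate Network}
Add a neuron $p$ that remembers the previous input, and a neuron $s$ that records the end of the first run:
\[
p^{(t+1)}=\Theta\big(x^{(t)}\big),\qquad
s^{(t+1)}=\Theta\big(2s^{(t)}+p^{(t)}-x^{(t)}\big).
\]
In every $P_i$, replace the term $x$ by $(x-s)/2$. We call the result the \emph{gated network}.

\begin{lemma}\label{lem:gate}
Let $g$ be the input $x$ with all spikes after its first run erased. The neurons $y_i,c_i$ fire in the gated network on input $x$ exactly as they do in the counter network on input $g$.
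\end{lemma}

\begin{proof}
We first check that $g=x(1-s)$ at all times. This is clear if $x$ never fires. Otherwise, let $e$ be the time just after the first run, which is the first time at which $p=1$ and $x=0$. By its rule, $s$ fires at time $t+1$ exactly when $s^{(t)}=1$ or $(p^{(t)},x^{(t)})=(1,0)$. So $s$ fires precisely at the times $t>e$. Since $x^{(e)}=0$, we get $g=x(1-s)$.

For bits $x$ and $s$ we have $x(1-s)=\lceil(x-s)/2\rceil$. Also, $\Theta(K+u)=\Theta(K+\lceil u\rceil)$ for every integer $K$ and real $u$. All other terms in~\eqref{eq:counter} are integers, so the term $(x-s)/2$ has the same effect there as $g$.
\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem~\ref{thm:fcsc}]
The gated network has $2n+3$ neurons. Let $x$ have length at most $T$. Then $g$ has exactly $L_x$ spikes, all before time $T$. By Lemma~\ref{lem:gate} and part 2 of Lemma~\ref{lem:counter}, $y^{(t+1)}=\bin(L_x)$ for every $t\ge T$. Take $F=\bin$.
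\end{proof}

\section{Total Spikes Counting}
For this problem the first stage is enough.

\begin{proof}[Proof of Theorem~\ref{thm:tsc}]
The counter network has $2n+1$ neurons. Let $x$ have length at most $T$. For every $t\ge T$ we have $x^{(t)}=0$ and $N_t=L_x$, so $y^{(t+1)}=\bin(L_x)$ by part 2 of Lemma~\ref{lem:counter}. Take $F=\bin$.
\end{proof}

If the input has length at most $T'\le T$, both proofs apply to every $t\ge T'$. This recovers the early convergence property of~\cite{LW19}.

\begin{corollary}
For every $0\le T'\le T$, the gated network solves FCSC($T'$) in time $1$, and the counter network solves TSC($T'$) in time $1$.
\end{corollary}

\section{Time Lower Bound for FCSC and TSC}
In time $0$, the last input bit can reach an output neuron only through the direct connection from $x$. That connection has a fixed sign, so it can move the neuron in only one direction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
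For $0\le k<T$ and $a\in\{0,1\}$, consider the input
\[
\big(x^{(0)},\dots,x^{(T-1)}\big)=(\underbrace{0,\dots,0}_{T-1-k},\underbrace{1,\dots,1}_{k},a),
\]
followed by silence. In both problems its answer is $k+a$, so $y^{(T)}=F(k+a)$. At time $T-1$, no neuron other than $x$ depends on $a$. Hence for each output neuron $y_i$ there is a number $A_{ik}$, independent of $a$, such that
\[
F(k+a)_i=\Theta\big(A_{ik}+a\,w_{xy_i}\big).
\]
The sequence $F(0)_i,F(1)_i,\dots,F(T)_i$ is therefore nondecreasing if $w_{xy_i}\ge0$, and nonincreasing otherwise. As a monotone sequence of bits, it changes at most once. Since $F$ is injective, each of the $T$ steps from $F(k)$ to $F(k+1)$ changes some coordinate. So $m\ge T$.
\end{proof}

The bound is attained by counting in unary. Take outputs $u_1,\dots,u_T$ with
\[
u_k^{(t+1)}=\Theta\big(2u_k^{(t)}+u_{k-1}^{(t)}+x^{(t)}-1\big),
\]
where $u_0$ stands for the constant $1$. By induction, $u_k^{(t)}=1$ exactly when $N_t\ge k$, so this network solves TSC($T$) in time $0$. Its weights and biases are integers, so replacing $x$ by $(x-s)/2$ as in Lemma~\ref{lem:gate} gives a network for FCSC($T$) in time $0$ with the same outputs.

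\section{Discussion and Future Directions}\label{sec:discussion}
We have derived both upper bounds from one invariant: the differences $y_i-c_i$ are always the digits of the current count. A silent round clears the neurons $c_i$ and leaves the digits on the outputs. That round is the one unit of delay, and Theorem~\ref{thm:lower} shows that no network with fewer than $T$ outputs can avoid it.

The closest work is that of Lynch and Wang~\cite{LW19} (see also Wang's thesis~\cite{Wang20}), which contains the only earlier proof of the time $1$ bounds that we know. Several ideas here are theirs: pairing each digit with an inhibitor, finding all carries at once by letting a neuron see the lower digits, settling in one silent round, and marking the end of the first run with a self-exciting neuron. Our argument departs from theirs in three places. First, their inhibitor acts only on its own digit, so higher digits can read a value that is about to be erased. We subtract $c_i$ wherever $y_i$ is read, which removes the mod $4$ counter and the analysis of unsettled states. Second, we gate the input of the counter instead of capturing its output, so one counter serves both problems. Third, their lower bound also rests on the sign of $w_{xy_i}$, but follows a growing set of firing outputs through time. Aligning the test inputs to end at the same time removes that induction, along with the assumption on shorter lengths.

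The counter of Hitron and Parter~\cite{HP19}, used as a tool in~\cite{HMP20}, passes carries from one layer to the next and so takes time $O(\log T)$. Their model requires every neuron to be purely excitatory or purely inhibitory. Our counter network meets this requirement, with the $c_i$ as the inhibitors, although the gated network as written does not.

Writing a parity as a signed sum of threshold gates, and feeding that sum directly into later gates, is a classical way to save depth in feedforward circuits; see~\cite{HMPST93,SRK95}. Spiking adders have also been built from a few neurons with different thresholds~\cite{AHSV22}. We claim no novelty for these devices. Our contribution is to use the signed sum as the stored state of the recurrent counter.

Two questions are left untouched. We do not know whether time $1$ is possible with $(1+o(1))\log_2T$ neurons in total, in place of our $2\log_2T+O(1)$. And our networks, like those of~\cite{LW19}, assume that no spike is ever lost, so we make no progress on the noise-tolerant counting problem posed there.

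\end{document}
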